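\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{PageRank Nibble with worst-case seeds on the directed stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PageRank Nibble with worst-case seeds}
\institute{}
\maketitle

\begin{abstract}
We determine how many vertices PageRank Nibble misclassifies on a directed stochastic block model (dSBM) when the seeds may depend on the graph in an arbitrary way. The model has $n$ vertices, degrees of order $d$, any number of communities in any proportions, and any positive kernel. For every non-critical threshold that separates the mean-field scores, the worst seed set of a given density causes $(\Xi+o(1))\,n d^{-m}$ errors. The integer $m\ge 1$ is explicit, and $\Xi$ is the value of a Neyman--Pearson problem for Poisson variables. The formula holds from large constant $d$ until $d$ reaches the order $n^{1/m}$, beyond which every seed set gives exact recovery. The earlier guarantee, due to Banerjee, Deka and Olvera-Cravioto, is an upper bound for two symmetric communities and one seed set fixed in advance. In that setting we show that the error is exponentially small in $d$.

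\keywords{PageRank Nibble \and directed stochastic block model \and adversarial seeds \and community detection.}
\end{abstract}

\section{Introduction}

A common way to find a community in a large network is to start from some of its known members, called seeds, and to collect the vertices that a random walk restarted at the seeds visits most often. This is the idea of the PageRank Nibble algorithm of Andersen, Chung and Lang \cite{acl}. Its accuracy has been studied mostly on stochastic block models whose degrees grow with the number $n$ of vertices. The dense case is treated in \cite{kuk}, and mean-field approximations for personalized PageRank and its relatives are proved in \cite{akl,czr,lcm}. For logarithmic degrees, \cite{fn} obtains error exponents for a related classifier based on absorbed random walks. For bounded degrees, \cite{clr,sklz} prove exponential error bounds for linearized message passing with randomly revealed labels, and \cite{gh} uses a signal-to-noise computation to compare personalized PageRank with weighted path counts.

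The work closest to ours is that of Banerjee, Deka and Olvera-Cravioto \cite{bdo}. They consider a directed stochastic block model (dSBM) with two equal communities and edge probabilities $a/n$ within and $b/n$ across communities, in which a fraction $s$ of the first community are seeds. Their main theorem assumes $a>15b$, $\ee^{-(a+b)/2}<b/(4a)$ and a damping factor $c\in(1/2,1-8b/(a+b)]$. It bounds the limiting misclassification probabilities of the two communities, at the threshold $5s/8$, by
\begin{equation}\label{old}
\begin{aligned}
\delta_1&=\frac{256c^2}{(a+b)(1-c^2)}+\frac{64(1-c)(1-s)}{(1+c)s},\\
\delta_2&=\frac{256c^2}{(a+b)(1-c^2)}\Big(1+\frac{(1-c)(1-s)}{2(1+c)s}\Big).
\end{aligned}
\end{equation}
Communities of unequal sizes, and the use of a quantile as the threshold, are left there as open problems.

The proof in \cite{bdo} goes through a branching process limit, which requires the seeds to be independent of the edges. In applications they rarely are: the known members may be the best connected ones, or may have been found by crawling one part of the network. The effect of the choice of seeds has been examined empirically in \cite{kk}, and with statistical physics methods, for belief propagation, in \cite{csz}. To our knowledge, the error of PageRank under the worst choice of seeds has not been determined on a block model in any degree regime.

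We determine this error to first order, for a general dSBM. The guarantee holds for all seed sets at once, and some seed set attains it. The fraction of errors decays like $d^{-m}$, where $d$ is the order of the degrees and $m$ is an integer that can be arbitrarily large, even within the hypotheses of \cite{bdo}. The reason is as follows. To push the score of a vertex across the threshold, an adversary must control the seeds in some number $m$ of generations of its in-neighborhood. These generations contain about $d^m$ vertices, so there is room to attack about $n/d^m$ vertices. The main task is to show that no choice of victims makes their neighborhoods overlap more usefully than those of randomly chosen vertices. As a consequence, we find that the quantile rule proposed in \cite{bdo} achieves the best exponent available to any threshold.

Several of our tools are standard. Averaging a test function over the vertices on which it is badly estimated is the argument that links samplers and extractors \cite{zuck}. Our union bounds for expansion and discrepancy are of the kind found in \cite{hlw} and \cite{gv}. The induction on moment generating functions in the proof of Theorem~\ref{indep} follows an idea of \cite{kos}, also used in \cite{sklz}.

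\section{Main Results}

The vertex set $V=\{1,\dots,n\}$ is split into $K\ge2$ communities $\cC_1,\dots,\cC_K$ with $|\cC_i|=\pi_i n$ and $\pi_i>0$. We write $C_v$ for the community of $v$. Let $B$ be a $K\times K$ matrix with positive entries, the largest of which is $\beta$. Each ordered pair $(w,v)$ is an edge, independently of the others, with probability $dB_{C_wC_v}/n$. The parameter $d\le n/\beta$ may be constant or may depend on $n$. All other parameters are fixed, and we ignore the rounding of set sizes. The model of \cite{bdo}, which we call the \emph{symmetric model}, has $K=2$, $\pi_1=\pi_2=1/2$ and
$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b}\in(0,1),\qquad B=\begin{bmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{bmatrix}.$$

Fix $s,c\in(0,1)$. A \emph{seed set} is any $\cS\subseteq\cC_1$ with $|\cS|=s|\cC_1|$. Let $P(w,v)=1/D_w^+$ if $(w,v)$ is an edge, where $D^+_w$ is the out-degree of $w$, and let $P(w,v)=0$ otherwise. Given weights $0\le\gamma_j\le c^j$ and a threshold $x$, define
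\begin{equation}\label{score}
R_v=\sum_{j\ge0}\gamma_j\sum_{w\in\cS}P^j(w,v),\qquad \hat\cC_1(\cS,x)=\{v\in V:R_v>x\}.
\end{equation}
PageRank Nibble, as defined in \cite{bdo}, is the case $\gamma_j=(1-c)c^j$, in which \eqref{score} solves
$$R_v=c\sum_{w:\,w\to v}\frac{R_w}{D_w^+}+(1-c)1(v\in\cS).$$
General weights require no extra work. We study the worst-case number of errors
$$\Err_n(x)=\max_{\cS}\big|\cC_1\triangle\hat\cC_1(\cS,x)\big|,$$
where the maximum over seed sets is taken after the graph has been drawn.

We first define the exponent. Put
$$g_k=\sum_{i}B_{ki}\pi_i,\qquad M_{ik}=\frac{\pi_kB_{ki}}{g_k},\qquad h_j(i)=(M^j)_{i1}.$$
The number $h_j(i)$ is the mean-field value of $\sum_{w\in\cC_1}P^j(w,v)$ for $v\in\cC_i$. Since $\pi M=\pi$, we have $\sum_k(M^j)_{ik}\le1/\pi_i$. Let $\xi_1=0$ and $\xi_i=1$ for $i\ge2$; this is the seed density that an adversary would like a vertex of $\cC_i$ to see. For $k\ge0$ set
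$$\rho_i(k)=\xi_i\sum_{j\le k}\gamma_jh_j(i)+s\sum_{j>k}\gamma_jh_j(i),\qquad J_k=\Big\{x:\max_{i\ge2}\rho_i(k)<x<\rho_1(k)\Big\}.$$
Thus $\rho_i(0)$ is the mean-field score of a non-seed in $\cC_i$, and $J_0$ consists of the thresholds that separate the first of these scores from the others. For PageRank Nibble, $J_0$ contains $cs/2$ in the symmetric model. In general it is nonempty for small $c$ whenever $B_{11}>B_{1i}$ for all $i\ge2$. The intervals $J_k$ decrease and $\rho_1(k)\to0$, so every $x\in J_0$ has a finite \emph{depth}
$$m=m(x)=\min\{k:x\notin J_k\}\ge1.$$
Necessarily $\gamma_m>0$, so we may define $\sigma_1,\dots,\sigma_K$ by
\begin{equation}\label{sigma}
x=\xi_i\sum_{j<m}\gamma_jh_j(i)+\sigma_i\gamma_mh_m(i)+s\sum_{j>m}\gamma_jh_j(i).
\end{equation}
Since $x\in J_{m-1}$, we have $\sigma_1<s<\sigma_i$ for $i\ge2$. We call $x$ \emph{non-critical} if $x\neq\rho_i(m)$ for all $i$, or equivalently if no $\sigma_i$ equals $0$ or $1$.

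We next define the constant. For a word $p=(p_0,\dots,p_j)$ with letters in $\{1,\dots,K\}$, let
$$\alpha_p=\prod_{l=1}^j\pi_{p_l}B_{p_lp_{l-1}},\qquad \omega_p=\prod_{l=1}^j\frac1{g_{p_l}}.$$
Let $\cP_i$ be the set of words $(p_0,\dots,p_m)$ with $p_0=i$ and $p_m=1$. For $t\in[0,\infty)^K$, let $N=(N_p:p\in\bigcup_i\cP_i)$ have independent Poisson entries with means $t_{p_0}\alpha_p/\pi_1$. Put $Y_i=\sum_{p\in\cP_i}\omega_pN_p$, so that $\bbE[Y_i]=t_ih_m(i)/\pi_1$. We say that $t$ is \emph{feasible} if some function $\phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{feas}
\begin{gathered}
\bbE[\phi(N)]=s,\\
\bbE[\phi(N)Y_1]\le\sigma_1\bbE[Y_1],\qquad \bbE[\phi(N)Y_i]\ge\sigma_i\bbE[Y_i]\quad(i\ge2).
\end{gathered}
\end{equation}
It is \emph{strictly feasible} if $\phi$ can be chosen so that the $i$th inequality is strict whenever $t_i>0$. Finally, let
$$\Xi=\sup\{t_1+\dots+t_K:\ t\text{ is feasible}\}.$$

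\begin{theorem}\label{main}
Let $x\in J_0$ have depth $m$. Then $\Xi<\infty$, and $\Xi>0$ if $x$ is non-critical. For every $\epsilon>0$ there is $d_0$ such that, for any $d=d_n\ge d_0$, the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $d^m\le n/d_0$, then $\Err_n(x)\le(\Xi+\epsilon)\,nd^{-m}$.
\item[(b)] If $d^m\le n/d_0$ and $x$ is non-critical, then $\Err_n(x)\ge(\Xi-\epsilon)\,nd^{-m}$.
\item[(c)] If $d^m\ge d_0n$, then $\Err_n(x)=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) include the sparse regime of constant $d$. In the symmetric model, $h_j(1)=(1+\theta^j)/2$ and $h_j(2)=(1-\theta^j)/2$, and $Y_1,Y_2$ are Poisson with means $t_1(1+\theta^m)$ and $t_2(1-\theta^m)$. There the theorem covers every ratio $a/b>1$ and every damping factor, and it has no analogue of the second term of $\delta_1$ in \eqref{old}, which does not decrease with the degree. For the choices $c=1-8b/(a+b)$ and $x=5s/8$ allowed in \cite{bdo}, the endpoints of $J_0$ tend to $s/10$ and $9s/10$ as $b/a\to0$. Since $|\rho_i(k)-\rho_i(0)|\le k(1-c)$, the depth $m$ then tends to infinity.
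\end{remark}

The largest depth of any threshold is $m^*=\min\{k:J_k=\emptyset\}$. It can be attained without knowing the kernel. Let $\hat\cC_1^{\rm top}(\cS)$ consist of the $\pi_1n$ vertices with the highest scores, with ties broken arbitrarily.

\begin{corollary}\label{quantile}
Suppose $J_0\ne\emptyset$. There are constants $\Lambda,d_0$ such that, if $d\ge d_0$ and $d^{m^*}\le n/d_0$, then with probability tending to one
$$\max_{\cS}\big|\cC_1\triangle\hat\cC_1^{\rm top}(\cS)\big|\le\Lambda\,nd^{-m^*}.$$
If $\rho_1(m^*)\ne\max_{i\ge2}\rho_i(m^*)$, then with probability tending to one there is also a single seed set on which this rule and every threshold rule make at least $\Lambda^{-1}nd^{-m^*}$ errors.
\end{corollary}

\begin{proof}
Any $x\in J_{m^*-1}$ has depth $m^*$. The sets $\hat\cC_1^{\rm top}$ and $\hat\cC_1=\hat\cC_1(\cS,x)$ are nested, so
$$|\hat\cC_1^{\rm top}\triangle\hat\cC_1|=\big||\cC_1|-|\hat\cC_1|\big|\le|\cC_1\triangle\hat\cC_1|.$$
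Hence $|\cC_1\triangle\hat\cC_1^{\rm top}|\le2\,\Err_n(x)$, and Theorem~\ref{main}(a) gives the first claim.

For the second, take $i\ge2$ maximizing $\rho_i(m^*)$, so that $\rho_1(m^*)<\rho_i(m^*)$. Both endpoints of $J_{m^*-1}$ move strictly at step $m^*$, so there is $x\in J_{m^*-1}$ with $\rho_1(m^*)<x<\rho_i(m^*)$. For this $x$ we have $\sigma_1>0$ and $\sigma_i<1$. Let $t_1=t_i>0$ be small and let the other entries of $t$ vanish. Put $\phi=0$ when $Y_1>0$ and $\phi=1$ when $Y_1=0<Y_i$, and choose $\phi(0)$ to make the mean equal to $s$. This shows that $t$ is strictly feasible. By Lemmas~\ref{typical} and~\ref{attack} below, some seed set gives scores at most $x$ to at least $t_1nd^{-m^*}/2$ vertices of $\cC_1$, and scores above $x$ to as many vertices of $\cC_i$. Each of the rules in question misclassifies one of these two groups entirely. \qed
\end{proof}

\begin{remark}\label{trunc}
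The weights $\gamma_j=(1-c)c^j1(j\ge\ell)$, $\ell\ge1$, give a personalized version of the truncated PageRank introduced in \cite{bec} against link spam. In the symmetric model they satisfy $sc^\ell/2\in J_0=\dots=J_{\ell-1}$. The threshold $sc^\ell/2$, which does not involve $a$ or $b$, therefore has depth at least $\ell$. So every polynomial rate is attainable against the worst seeds, for any $a/b>1$ and any $s$.
\end{remark}

To see what the dependence of the seeds on the graph costs, we return to the setting of \cite{bdo}: PageRank Nibble on the symmetric model, with $a,b$ constant and $\cS$ fixed in advance. By \cite[Theorem~1]{bdo} and its proof, the empirical distribution of $(R_v:v\in\cC_i)$ converges weakly, in probability, to the law of the PageRank $\cR^{(i)}$ of the root of the following tree. The root has type $i$. Each node has a Poisson$(a/2)$ number of children of its own type and a Poisson$(b/2)$ number of the other type. Each node carries an out-degree $D$ with $D-1$ Poisson$(d)$, and each node of type 1 is a seed with probability $s$, all independently. Then $\cR^{(i)}$ is $1-c$ times the sum, over the seeds, of the product of $c/D$ over the non-root nodes on the path from the seed to the root.

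Let $X^{(i)}$ be the same sum without the term of the root. Thus $\cR^{(1)}\ge X^{(1)}$ and $\cR^{(2)}=X^{(2)}$. With $\lambda=d\,\bbE[1/D]=1-\ee^{-d}$,
$$\hat r_i:=\bbE[X^{(i)}]=s(1-c)\sum_{j\ge1}(c\lambda)^jh_j(i)\le cs.$$

\begin{theorem}\label{indep}
In this setting, let $d\ge6$ and $0\le z\le2cs$. For $i=1,2$ and either choice of sign,
$$\bbP\big(\pm(X^{(i)}-\hat r_i)\ge z\big)\le\exp\Big(-\frac{dz^2}{32c^2s(1-c+cs)}\Big).$$
\end{theorem}

Since $\hat r_i\to\rho_i(0)$ as $d\to\infty$, every $x\in J_0$ has exponentially small error for seeds fixed in advance. The polynomial error in Theorem~\ref{main} is therefore caused by the choice of seeds. Under the hypotheses of \cite{bdo}, taking $z=s/8$ and using $\hat r_2\le s/2$ replaces $\delta_2$ in \eqref{old} by $\exp(-1/(36\delta_2))$.

\section{Proofs}

We first isolate four properties of the random graph, none of which mentions the seeds. The rest of the proof of Theorem~\ref{main} is deterministic. Implied constants depend only on the fixed parameters.

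Let $\bA$ be the adjacency matrix and $\bar\bA(w,v)=dB_{C_wC_v}/n$. We write $\|\cdot\|$ for the $\ell^1$ norm on $V$, and $\deg(w,U)=(\bA\one_U)(w)$ for the number of edges from $w$ into $U$. A vertex of $\cC_i$ is \emph{regular} if its out-degree is within $d^{2/3}$ of $dg_i$ and, for each $k$, its number of in-neighbors in $\cC_k$ is within $d^{2/3}$ of $d\pi_kB_{ki}$. Let $L=\lceil\log^2d\rceil$. A vertex $v$ is \emph{good} if every vertex with a directed walk of length at most $L$ to $v$, including $v$ itself, is regular. Before drawing the graph, we assign the labels $u_w\in\{1/|\cC_k|,2/|\cC_k|,\dots,1\}$ bijectively to the vertices of each $\cC_k$.

\begin{lemma}\label{typical}
There is $d_1$ such that, for any $d=d_n\ge d_1$, the following hold with probability tending to one.
\begin{enumerate}
\item[(G1)] At most $nd^{-m-1}$ vertices are not good.
\item[(G2)] Whenever $nd^{-m-1}\le|U|\le n/(2\beta d)$,
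$$\sum_{w}(\deg(w,U)-1)^+\le d^{2/3}|U|+3(\beta d|U|)^2/n.$$
\item[(G3)] Let $r\le(K+1)K^m$, and let $U_l\subseteq\cC_{k_l}$, $l\le r$, be any disjoint sets of size at most $nd^{-1/2}$. For all $k$, $u\in[0,1]$ and integers $z_1,\dots,z_r$, the proportion of $w\in\cC_k$ with $u_w\le u$ and $\deg(w,U_l)=z_l$ for every $l$ is within $d^{-1/5}$ of
$$u\prod_{l\le r}\bbP\big({\rm Bin}(|U_l|,dB_{kk_l}/n)=z_l\big).$$
\item[(G4)] For every $U\subseteq V$, $\|(\bA-\bar\bA)\one_U\|\le2n+2\sqrt{\beta nd|U|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1). Regularity involves $K+1$ counts per vertex. By Bernstein's inequality, each is out of range with probability at most $\ee^{-2\delta d^{1/3}}$, for a constant $\delta>0$. Counts of the same kind at different vertices are independent. By Chebyshev's inequality, with probability $1-O(1/n)$ there are at most $n\ee^{-\delta d^{1/3}}$ irregular vertices.

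The number $Z$ of edges starting in a given set $U$ satisfies $\bbE[\ee^Z]\le\ee^{2\beta d|U|}$, so it exceeds $(2\beta+3)d|U|$ with probability at most $\ee^{-3d|U|}$. There are at most $\ee^{2dq}$ sets of size $q\ge\ee^{-d}n$, and the sum of $\ee^{-dq}$ over $q\ge\max(1,\ee^{-d}n)$ tends to zero. We may thus assume that every $U$ with $|U|\ge\ee^{-d}n$ has at most $(2\beta+3)d|U|$ out-neighbors. The irregular vertices, if there are any, lie in a set of size between $\ee^{-d}n$ and $n\ee^{-\delta d^{1/3}}$. Adding out-neighbors $L$ times shows that at most $(1+(2\beta+3)d)^Ln\ee^{-\delta d^{1/3}}\le nd^{-m-1}$ vertices are not good.

(G2). Fix $U$ and put $\mu=\beta d|U|/n\le1/2$. The variables $\deg(w,U)$ are independent, and each is a sum of independent Bernoulli variables with total mean $\mu_w\le\mu$. For integers $z\ge0$ we have $\ee^{(z-1)^+}\le\ee^z-(\ee-1)z$. Therefore
$$\bbE\big[\ee^{(\deg(w,U)-1)^+}\big]\le\ee^{(\ee-1)\mu_w}-(\ee-1)\mu_w\le1+3\mu^2,$$
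and (G2) fails for $U$ with probability at most $\ee^{-d^{2/3}|U|}$. There are at most $(\ee d^{m+1})^q$ sets of size $q\ge nd^{-m-1}$. The union bound is at most the sum of $\ee^{-d^{2/3}q/2}$ over $q\ge\max(1,nd^{-m-1})$, which tends to zero.

(G3). Rounding $u$ down to a multiple of $1/|\cC_k|$ costs at most $d^{-1/5}/2$. For such $u$ and fixed sets, the stated product is the expectation of the proportion. The events for different $w$ are independent, so by Hoeffding's inequality a deviation of $d^{-1/5}/2$ has probability at most $2\exp(-\pi_knd^{-2/5}/2)$. There are $\exp(O(nd^{-1/2}\log d))$ choices for the sets and $n^{O(1)}$ relevant choices for the other data. Since $d\le n/\beta$, the union bound tends to zero when $d_1$ is large.

(G4). For $y\in\{-1,1\}^V$, the variable $\langle y,(\bA-\bar\bA)\one_U\rangle$ is a sum of independent centered terms bounded by one, with total variance at most $\beta d|U|$. By Bernstein's inequality it exceeds the stated bound with probability at most $\ee^{-2n}$. There are $4^n$ pairs $(y,U)$. \qed
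\end{proof}

The lemma also holds if loops are forbidden. This changes expected degrees by at most one, affects a proportion $O(d^{-1/2})$ of the vertices in (G3), and adds at most $n$ to the bound in (G4), which is harmless below.

Until the end of the proof of Theorem~\ref{main}, we work along an arbitrary deterministic sequence of graphs that satisfy (G1)--(G4) and have $d\to\infty$. The seed set and all other sets may vary arbitrarily along the sequence. A \emph{target set} is a set $T$ of good vertices with $nd^{-m-1}\le|T|=o(n)$.

For a word $p=(p_0,\dots,p_j)$, let $\nu_p^T(w)$ count the walks $w=v_j\to\dots\to v_0\in T$ with $v_l\in\cC_{p_l}$ for all $l$. Suppose $T\subseteq\cC_i$ is a target set and $p_0=i$. When $j\le L$, all vertices on these walks are regular. As $(1+O(d^{-1/3}))^L\to1$, we have, uniformly in $j\le L$ and $w$,
\begin{equation}\label{walks}
\|\nu_p^T\|=(1+o(1))\alpha_pd^j|T|,\qquad (P^j\one_T)(w)=\frac{1+o(1)}{d^j}\sum_p\omega_p\nu_p^T(w),
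\end{equation}
where the sum is over words $(i,p_1,\dots,p_j)$. The average score over $T$ is
\begin{equation}\label{avg}
\frac1{|T|}\sum_{v\in T}R_v=\sum_{j\ge0}\gamma_jF_j(T),\qquad F_j(T):=\frac{\langle\one_\cS,P^j\one_T\rangle}{|T|}.
\end{equation}
By \eqref{walks}, for $j\le L$,
\begin{equation}\label{mass}
0\le F_j(T)\le\frac{\langle\one_{\cC_1},P^j\one_T\rangle}{|T|}=h_j(i)+o(1),\qquad \frac{\|P^j\one_T\|}{|T|}\le\frac{2}{\pi_i}.
\end{equation}
Since $P^j\one_T\le1$ pointwise, the terms with $j>L$ contribute at most $c^Ld^{m+1}/(1-c)=o(1)$ to \eqref{avg}. Hence limits in \eqref{avg} may be taken term by term.

The next three lemmas describe generation $j$ when $d^j|T|$ is much smaller than, much larger than, and comparable to $n$.

\begin{lemma}\label{early}
Let $T$ be a target set, and let $j\ge0$ be fixed with $d^j|T|=o(n)$. Then only $o(d^j|T|)$ of the walks of length $j$ into $T$ share their starting point with another such walk.
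\end{lemma}

\begin{proof}
Let $\nu_j=\bA^j\one_T$, let $U_j$ be its support, and put $\Delta_j=\|\nu_j\|-|U_j|$. The number of walks in question is at most $2\Delta_j$, and $\Delta_0=0$. Suppose that $\Delta_j=o(d^j|T|)$ and $d^{j+1}|T|=o(n)$. By \eqref{walks}, $|U_j|$ is of order $d^j|T|$, so (G2) applies to $U_j$. As the vertices of $U_j$ have in-degree $O(d)$,
$$\Delta_{j+1}=\|\bA(\nu_j-\one_{U_j})\|+\sum_w(\deg(w,U_j)-1)^+=O(d\Delta_j)+o(d|U_j|).$$
This is $o(d^{j+1}|T|)$, and the lemma follows by induction. \qed
\end{proof}

In the situation of Lemma~\ref{early}, let $T'\subseteq T\cap\cC_i$ have size of the same order as $T$. For $p=(i,p_1,\dots,p_j)$, define
$$U_p^{T'}=\{w:\nu_p^{T'}(w)=(\bA^j\one_T)(w)=1\}\subseteq\cC_{p_j}.$$
These sets are disjoint for different words, and also for disjoint choices of $T'$. By the lemma, $\nu_p^{T'}$ differs from the indicator of $U_p^{T'}$ by $o(d^j|T|)$ in norm. The difference is supported on regular vertices. Applying $\bA$, we get for each $k$
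\begin{equation}\label{laststep}
\begin{gathered}
|U_p^{T'}|=(1+o(1))\alpha_pd^j|T'|,\\
\sum_{w\in\cC_k}\big|\nu^{T'}_{(p,k)}(w)-\deg(w,U_p^{T'})\big|=o(d^{j+1}|T|).
\end{gathered}
\end{equation}

\begin{lemma}\label{late}
Let $T\subseteq\cC_i$ be a target set, and let $j$ be fixed with $d^j|T|/n\to\infty$. Then $F_j(T)\to s\,h_j(i)$.
\end{lemma}

\begin{proof}
Put $f_l=nP^l\one_T/|T|$, so that $\|f_l\|=O(n)$ by \eqref{mass}. Call $f_l$ \emph{flat} if it is within $o(n)$, in norm, of a function that is constant on each community. Call it \emph{uniformly integrable} if $\limsup\|(f_l-H)^+\|/n\to0$ as $H\to\infty$. Flatness implies uniform integrability. If $f_j$ is flat, then $\langle\one_\cS,f_j\rangle=s\langle\one_{\cC_1},f_j\rangle+o(n)$, and the lemma follows from \eqref{mass}.

We claim that if $f_l$ is uniformly integrable, then $f_{l+1}$ is flat. Write $\min(f_l,H)=\int_0^H\one_{\{f_l>y\}}\,{\rm d}y$. By (G4), and because $f_l$ is supported on regular vertices,
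$$\|(\bA-\bar\bA)f_l\|=O(Hn\sqrt d)+O\big(d\,\|(f_l-H)^+\|\big).$$
Thus the left side is $o(nd)$. The function $\bar\bA f_l$ is constant on each community, and $f_{l+1}(w)=(1+o(1))(\bA f_l)(w)/(dg_{C_w})$ uniformly in $w$. This proves the claim.

It suffices to prove flatness of $f_j$ along a further subsequence of any subsequence. So assume that $d^l|T|/n$ converges in $[0,\infty]$ for each $l\le j$, and let $l$ now be the first index with a nonzero limit. Then $1\le l\le j$, and \eqref{laststep} applies to generation $l-1$ with $T'=T$. By \eqref{walks} and \eqref{laststep}, on each community $f_l$ is within $o(n)$ of a fixed linear combination of the functions
$$\frac{n}{d^l|T|}\deg(\cdot,U_p^T),\qquad p=(i,p_1,\dots,p_{l-1}),$$
and each $|U_p^T|$ is of order $d^{l-1}|T|$.

If $d^l|T|/n\to\infty$, then the bound in (G4) for $U_p^T$ is $o(d^l|T|)$. Hence $f_l$ is flat, and by the claim so is $f_j$.

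Otherwise $l<j$, and $|U_p^T|$ is of order $n/d$. The laws ${\rm Bin}(|U^T_p|,dB_{kp_{l-1}}/n)$ then have bounded second moments, so along a subsequence they converge, together with their means. For $W$ uniform on $\cC_k$, the variable $\deg(W,U_p^T)$ has the same limit law by (G3). It has the same limiting mean because the vertices of $U_p^T$ are regular. Nonnegative variables that converge in law, with means converging to the mean of the limit, are uniformly integrable. Hence $f_l$ is uniformly integrable, and by the claim $f_j$ is flat. \qed
\end{proof}

\begin{lemma}\label{critical}
Suppose $d^m=o(n)$. Let $T^1,\dots,T^r$, with $r\le K+1$, be disjoint sets of good vertices such that $T^l\subseteq\cC_{i_l}$ and $d^m|T^l|/n\to\tau_l\in(0,\infty)$. Let $W$ be uniform on $\cC_1$. Then $u_W$ and the counts $\nu_p^{T^l}(W)$, for $l\le r$ and $p\in\cP_{i_l}$, converge jointly in law to independent variables. The limit of $u_W$ is uniform on $[0,1]$, and that of $\nu_p^{T^l}(W)$ is Poisson with mean $\tau_l\alpha_p/\pi_1$. The counts are uniformly integrable, and
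\begin{equation}\label{Fm}
F_m(T^l)=\frac{\pi_1}{\tau_l}\,\bbE\Big[\one_\cS(W)\sum_{p\in\cP_{i_l}}\omega_p\nu_p^{T^l}(W)\Big]+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{laststep} with $T=\bigcup_lT^l$, $T'=T^l$, $j=m-1$ and $k=1$. Writing $p=(q,1)$, we find that $\nu_p^{T^l}(W)=\deg(W,U_q^{T^l})$ with probability $1-o(1)$. The sets $U_q^{T^l}$ are disjoint and have sizes $(1+o(1))\alpha_q\tau_ln/d$. Since $d=o(n)$, the corresponding binomial laws in (G3) converge to Poisson laws with means $\tau_l\alpha_qB_{1q_{m-1}}=\tau_l\alpha_p/\pi_1$. This gives the joint convergence. By \eqref{walks} the means of the counts converge to the same values, which gives uniform integrability. The second part of \eqref{walks} gives \eqref{Fm}. \qed
\end{proof}

Combining \eqref{sigma}, \eqref{avg} and Lemma~\ref{late}, we obtain the identity on which both bounds rest. If $T\subseteq\cC_i$ is a set of good vertices whose size is of order $nd^{-m}$, then
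\begin{equation}\label{key}
\begin{aligned}
\frac1{|T|}\sum_{v\in T}R_v-x={}&\sum_{j<m}\gamma_j\big(F_j(T)-\xi_ih_j(i)\big)\\
&+\gamma_m\big(F_m(T)-\sigma_ih_m(i)\big)+o(1).
\end{aligned}
\end{equation}

We now construct the bad seed sets.

\begin{lemma}\label{attack}
Suppose $d^m=o(n)$, and let $t$ be strictly feasible. Then there are seed sets for which at least $(t_i-o(1))nd^{-m}$ vertices of $\cC_i$ are misclassified, simultaneously for all $i$.
\end{lemma}

\begin{proof}
Assume $t\ne0$, and let $\phi$ witness strict feasibility. Choose sets $T_i\subseteq\cC_i$ of $\lfloor t_ind^{-m}\rfloor$ good vertices, and let $T$ be their union. For $w\in\cC_1$, let $N(w)$ be the vector of counts $\nu_p^{T_i}(w)$, for $p\in\cP_i$ and $i\le K$. We build $\cS$ in three steps.
\begin{enumerate}
\item If $w\in\cC_1$ has a walk of length less than $m$ into $T$, take a shortest one. If it ends in $T_i$, put $\one_\cS(w)=\xi_i$. This concerns $O(n/d)$ vertices.
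\item For every other $w\in\cC_1$, put $\one_\cS(w)=1(u_w\le\phi(N(w)))$.
\item By Lemma~\ref{critical}, the resulting set has $(s+o(1))|\cC_1|$ elements. Change the status of $o(n)$ vertices from step 2 to make its size exactly $s|\cC_1|$.
\end{enumerate}

Suppose the conclusion fails. Then, for some $i$ and along a subsequence, there is a set $T'\subseteq T_i$ of correctly classified vertices with $d^m|T'|/n\to\tau\in(0,t_i)$. We compute the average score over $T'$.

Let $j<m$, and consider a walk of length $j$ from $w\in\cC_1$ into $T'$. Step 1 gives $\one_\cS(w)=\xi_i$, unless $w$ starts another walk into $T$ of the same or smaller length. Lemma~\ref{early} bounds the number of walks with a competitor of the same length by $o(d^j|T|)$. The remaining exceptions have distinct starting points, each within $j-1$ steps of $T$, so there are $O(d^{j-1}|T|)$ of them. Each walk has weight $O(d^{-j})$ in $P^j$. By \eqref{mass}, it follows that $F_j(T')\to\xi_ih_j(i)$.

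For generation $m$, apply Lemma~\ref{critical} to $T'$, $T_i\setminus T'$ and the other nonempty sets $T_k$. In the limit, the counts for $T'$ are a thinning of those for $T_i$, with retention probability $\tau/t_i$. Also, $\one_\cS(W)=1(u_W\le\phi(N(W)))$ with probability $1-o(1)$. By \eqref{Fm} and uniform integrability,
$$F_m(T')\to\frac{\pi_1}{\tau}\cdot\frac{\tau}{t_i}\,\bbE[\phi(N)Y_i]=h_m(i)\frac{\bbE[\phi(N)Y_i]}{\bbE[Y_i]}.$$
By \eqref{key} and strict feasibility, the average score over $T'$ has a limit that is smaller than $x$ if $i=1$, and larger than $x$ if $i\ge2$. This is impossible, since every vertex of $T'$ is correctly classified. \qed
\end{proof}

The last lemma closes the gap between feasibility and strict feasibility.

\begin{lemma}\label{variational}
We have $\Xi<\infty$. If $x$ is non-critical, then $\Xi>0$, and $(1-\epsilon)t$ is strictly feasible for every feasible $t$ and every $\epsilon\in(0,1)$.
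\end{lemma}

\begin{proof}
If $t$ is feasible, then
$$|\sigma_i-s|\,\bbE[Y_i]\le|{\rm Cov}(\phi(N),Y_i)|\le\sqrt{{\rm Var}(Y_i)}.$$
The mean and the variance of $Y_i$ are positive multiples of $t_i$, and $\sigma_i\ne s$. So each $t_i$ is bounded.

Let $x$ be non-critical. Since $x\notin J_m$, some $\sigma_i$ lies in $(0,1)$. Take $t_i>0$ small and all other entries zero. Put $\phi(z)=\xi_i$ for $z\neq0$, and choose $\phi(0)$ to make the mean equal to $s$. This shows that $\Xi>0$.

Now let $t$ and $\phi$ satisfy \eqref{feas}. Write $N=N'+N''$, where $N'$ and $N''$ are independent and correspond to $(1-\epsilon)t$ and $\epsilon t$. Put $\phi'(z)=\bbE[\phi(z+N'')]$. Since $\bbE[N'\mid N]=(1-\epsilon)N$, the function $\phi'$ satisfies \eqref{feas} for $(1-\epsilon)t$, with equality in the same constraints as $\phi$. The vectors $N''$ and $N$ have the same support and $0<s<1$, so $0<\phi'(0)<1$.

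Suppose that $t_i>0$ and that the $i$th inequality is an equality. Let $\mathbf e_p$ denote the unit vectors. The Poisson identity $\bbE[\phi(N)N_p]=\bbE[N_p]\,\bbE[\phi(N+\mathbf e_p)]$ shows that $\sigma_i$ is a weighted average of the numbers $\bbE[\phi(N+\mathbf e_p)]$, $p\in\cP_i$. Since $\sigma_i\notin\{0,1\}$, there is $p\in\cP_i$ with $\phi'(\mathbf e_p)\ne\xi_i$. Move $\phi'(\mathbf e_p)$ slightly towards $\xi_i$. This makes the $i$th inequality strict and leaves the other inequalities unchanged. Do this for each such $i$, and then restore the mean by a small change of $\phi'(0)$, which affects none of the inequalities. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
The statements about $\Xi$ are in Lemma~\ref{variational}. By Lemma~\ref{typical}, it is enough to find $d_0$ for which (a)--(c) hold on every graph satisfying (G1)--(G4). If there were no such $d_0$, we would have a sequence of such graphs violating one of the three parts, with $d\to\infty$. Along it, $d^m/n\to0$ in cases (a) and (b), and $d^m/n\to\infty$ in case (c). We rule out each possibility.

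(a) Suppose that some seed sets cause more than $(\Xi+\epsilon)nd^{-m}$ errors. By (G1), along a subsequence we can choose sets $T_i\subseteq\cC_i$ of good misclassified vertices with $d^m|T_i|/n\to t_i<\infty$ and $\sum_it_i>\Xi$. Replace $T_i$ by the empty set when $t_i=0$, and define $N(w)$ as in the proof of Lemma~\ref{attack}. By Lemma~\ref{critical} and tightness, along a further subsequence $(\one_\cS(W),N(W))$ converges in law to a pair $(\chi,N)$, where $N$ is the Poisson vector associated with $t$. Put $\phi(N)=\bbE[\chi\mid N]$. Then $\bbE[\phi(N)]=s$, and for $t_i>0$ equation \eqref{Fm} gives
$$F_m(T_i)\to h_m(i)\frac{\bbE[\phi(N)Y_i]}{\bbE[Y_i]}.$$
For $T_1$, the left side of \eqref{key} is at most zero, while the sum over $j<m$ is nonnegative. Hence $\bbE[\phi(N)Y_1]\le\sigma_1\bbE[Y_1]$. For $T_i$ with $i\ge2$, the left side is positive, while the sum over $j<m$ is at most $o(1)$ by \eqref{mass}. Hence $\bbE[\phi(N)Y_i]\ge\sigma_i\bbE[Y_i]$. The inequalities with $t_i=0$ are trivial. So $t$ is feasible, which contradicts $\sum_it_i>\Xi$.

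(b) By Lemma~\ref{variational} there is a strictly feasible $t$ with $\sum_it_i>\Xi-\epsilon$. Lemma~\ref{attack} then gives $\Err_n(x)\ge(\Xi-\epsilon)nd^{-m}$ far enough along the sequence.

(c) Here $nd^{-m-1}<1$ eventually, so all vertices are good and every singleton is a target set. Suppose that a vertex $v\in\cC_i$ is misclassified for some seed set; we may take $i$ constant along a subsequence. Lemma~\ref{late} applies to $T=\{v\}$ for every $j\ge m$, and \eqref{mass} bounds the terms with $j<m$. By \eqref{avg}, $R_v\ge\rho_1(m-1)-o(1)$ if $i=1$, and $R_v\le\rho_i(m-1)+o(1)$ if $i\ge2$. Since $x\in J_{m-1}$, the vertex $v$ is eventually classified correctly, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{indep}]
Since $D+l\le(l+1)D$ for $l\ge0$, we have for every integer $q\ge1$
\begin{equation}\label{inverse}
\bbE[D^{-q}]\le q!\;\bbE\Big[\frac1{D(D+1)\cdots(D+q-1)}\Big]\le q!\,d^{-q}.
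\end{equation}
Put $\eta=1-c+cs$, $v=8c^2s\eta/d$ and $y_0=d/(8c\eta)$, so that $vy_0=cs$. Let $X_k^{(i)}$ be the contribution of the first $k$ generations to $X^{(i)}$. We show by induction on $k$ that, for $i=1,2$,
\begin{equation}\label{mgf}
\log\bbE\big[\ee^{y(X_k^{(i)}-\bbE X_k^{(i)})}\big]\le vy^2,\qquad |y|\le y_0.
\end{equation}
This is clear for $k=0$. The variable $X_{k+1}^{(i)}$ is a sum of a Poisson$(d)$ number of independent copies of $cZ/D$. Here $D$ is independent of $Z=X_k^{(i')}+(1-c)Q$, where $i'$ is the type of a child and $Q$ is its seed indicator. With $\psi(y)=\ee^y-1-y$, the left side of \eqref{mgf} at step $k+1$ equals $d\,\bbE[\psi(cyZ/D)]$. Since $\psi(-y)\le\psi(y)$ for $y\ge0$, we may assume that $y\ge0$.

Given $i'$ and $Q$, the variable $Z$ has a mean $\mu\le cs+(1-c)Q$. For $0\le u\le y_0$, the induction hypothesis gives
$$\bbE[\psi(uZ)\mid i',Q]\le\ee^{\mu u+vu^2}-1-\mu u=vu^2+\psi(\mu u+vu^2)\le vu^2+\psi(\zeta u),$$
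where $\zeta=2cs+(1-c)Q$. We have $\zeta cy/d\le1/4$ and $\bbE[\zeta^2]\le4cs^2+s(1-c)^2\le4s\eta$. Taking $u=cy/D$ and using \eqref{inverse},
$$d\,\bbE[\psi(cyZ/D)]\le\frac{2vy^2}{d}+d\,\bbE\sum_{q\ge2}\Big(\frac{\zeta cy}{d}\Big)^q\le\Big(\frac2d+\frac23\Big)vy^2\le vy^2.$$
This proves \eqref{mgf}. By monotone convergence of the means and Fatou's lemma, the same bound holds for $X^{(i)}$. Chernoff's inequality with $|y|=z/(2v)\le y_0$ gives $\exp(-z^2/(4v))$, which is the stated bound. \qed
\end{proof}

\section{A numerical example}

For PageRank Nibble on the symmetric model, $J_k$ is nonempty exactly when
\begin{equation}\label{sym}
\frac{2s(c\theta)^{k+1}}{1-c\theta}>\sum_{j=1}^kc^j(1-\theta^j).
\end{equation}
The first simulation in \cite{bdo} has $\theta=7/8$, $s=0.2$ and $c=0.85$. For these values,
$$J_0\approx(0.0415,0.1285),\quad J_1\approx(0.0478,0.1046),\quad J_2\approx(0.0580,0.0855),$$
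and $J_3=\emptyset$. As $d$ grows with these parameters held fixed, the threshold $5s/8=0.125$ has a worst-case error fraction of order $d^{-1}$. The threshold $0.08$ and the median rule of Corollary~\ref{quantile} both have order $d^{-3}$.

Condition \eqref{sym} also shows the role of the damping factor. After division by $c^k$, its left side increases with $c$ and its right side does not. Hence $m^*$ is nondecreasing in $c$; in the example, $c=0.9$ gives $m^*=4$. This differs from the criterion of maximizing the gap between mean scores, which leads in \cite{bdo} to an interior value of $c$.

\section{Remarks and conclusions}

PageRank Nibble remains accurate however its seeds are placed inside the community, but their placement changes the rate. The fraction of errors is exponentially small for the seeds of \cite{bdo}, and it is $(\Xi+o(1))d^{-m}$ for the worst ones. The exponent $m$ can be raised by a better threshold and, in the symmetric model, by a larger damping factor or by the truncation in Remark~\ref{trunc}. Our lower bounds concern scores of the form \eqref{score} and not all algorithms. On undirected block models, for instance, global spectral methods reach exponentially small error without using seeds \cite{crv}.

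Some questions remain. The constant $d_0$ in Theorem~\ref{main} comes from a compactness argument and is not explicit. At critical thresholds we have only the upper bound, and we have not treated the window in which $d^m$ is of order $n$. It would also be interesting to allow some seeds to lie outside the community, or to let the adversary alter a few edges as well.

\end{document}
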